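# The Splitting Index of Two-Sided Disjunctions under Every Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is about *active learning*, in which a learner receives unlabeled examples from a distribution $\mathcal D$ and pays only for the labels it asks to see. Chen [5] connected two accounts of why unlabeled data help: the splitting index of Dasgupta [6] and the compatibility notions of Balcan and Blum [1]. His main theorem says that two-sided disjunctions are $(1/4,\epsilon,\epsilon/2)$-splittable. It assumes that every variable indicates one of the two labels, and that $\mathcal D$ is uniform on the examples compatible with the target.

We remove both assumptions. Allow $k$ variables that indicate neither label. Let $\nu(\epsilon)$ be the largest number of compatible hypotheses whose positive sets are disjoint and each have mass above $\epsilon$. We prove that for *every* distribution, the splitting index $\rho$ of the compatible hypotheses, at scale $\epsilon$ and with $\tau=\epsilon/2$, satisfies

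$$\frac{1}{16\,\Gamma\,\nu(\epsilon/16)}\ \le\ \rho\ \le\ \frac1{\nu(\epsilon)}.$$

Here $\Gamma=1$ if every example has more than $k$ variables, and $\Gamma=2^{O(k)}$ in general. Neither bound involves the number of variables.

Section 2 gives the definitions. Section 3 proves the right inequality and shows that the general factor $\Gamma$ must be exponential in $k$. Section 4 proves the left inequality and uses the argument to replace $1/\epsilon$ by $\Gamma\nu$ in the label bound of Balcan, Berlind, Ehrlich and Liang [2]. It also treats incompatible hypotheses, as Chen does, under arbitrary distributions, and this gives his theorem with a strictly larger $\tau$. Section 5 extends the characterization to submodular compatibility notions. We work in the *realizable case* throughout.

## 2 Preliminaries

### 2.1 Splitting Index

Let $X$ be the support of $\mathcal D$. A hypothesis maps $X$ to $\{0,1,\bot\}$, where $\bot$ marks an incompatible example. An *edge* is a pair $(g,h)$ of hypotheses. It *survives* $(x,y)$, for $y\in\{0,1\}$, if $g(x)=h(x)=y$. Its *length* is the mass of the points at which it survives neither label. This is the modified distance of [5], and it is the Hamming distance when $\bot$ does not occur.

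A point $x$ *$\rho$-splits* a finite list $Q$ of edges if, for each $y\in\{0,1\}$, at most $(1-\rho)|Q|$ of them survive $(x,y)$.

**Definition 1.** *A class is $(\rho,\epsilon,\tau)$-splittable if, for every nonempty finite list $Q$ of its edges, all longer than $\epsilon$, the points that $\rho$-split $Q$ have mass at least $\tau$.*

We allow repeated edges, which only strengthens our positive results. The lower bounds of Section 3 use distinct edges. We always take $0<\epsilon<1$.

### 2.2 Compatibility Notions

Examples are nonempty subsets of $[n]$. Following [2, 3], a *two-sided disjunction* $h$ consists of disjoint sets $h^+,h^-\subseteq[n]$ of positive and negative *indicators*. The remaining variables form the set $K(h)$ of *non-indicators*. We put $h(x)=1$ if $x$ meets $h^+$ but not $h^-$, and $h(x)=0$ if $x$ meets $h^-$ but not $h^+$. Otherwise $h(x)=\bot$.

Let $\mathcal C_k(\mathcal D)$ consist of the hypotheses that have at most $k$ non-indicators and are compatible with all of $X$. A *region* is the positive set $\{x\in X:h(x)=1\}$ of some $h\in\mathcal C_k(\mathcal D)$. The empty set is a region, and so is the complement of any region.

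Call $K\subseteq[n]$ *admissible* if $|K|\le k$ and no example of $X$ is a subset of $K$. Two examples lie in the same *$K$-cell* if they are joined by a sequence of examples in which consecutive ones share a variable outside $K$.

**Lemma 1.** *The regions are exactly the unions of $K$-cells for admissible $K$. Let $\partial A$ be the set of variables that occur both in an example of $A$ and in an example of $X\setminus A$. If every example has more than $k$ variables, then $A$ is a region if and only if $|\partial A|\le k$.*

*Proof.* For $h\in\mathcal C_k(\mathcal D)$ the set $K(h)$ is admissible, and examples that share an indicator have the same label. Conversely, label the $K$-cells arbitrarily. A variable outside $K$ occurs in at most one cell. Make it an indicator of that cell's label, or a negative indicator if it never occurs. Every example has a variable outside $K$, so it receives the label of its cell.

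If $A$ is the region of $h$, then $\partial A\subseteq K(h)$. Any $A$ is a union of $\partial A$-cells, and under the size assumption $|\partial A|\le k$ makes $\partial A$ admissible. □

**Definition 2.** *The* packing number *$\nu(\epsilon)$ is the largest number of pairwise disjoint regions of mass greater than $\epsilon$. The* cell number *$\kappa(\epsilon)$ is the least $q$ such that, for every admissible $K$, at most $q$ of the $K$-cells suffice to cover mass $1-\epsilon$.*

Note that $1\le\nu(\epsilon)<1/\epsilon$.

**Example 1.** Suppose any two examples with the same target label are joined by a sequence in which consecutive examples share more than $k$ variables. Then there are at most two cells for every admissible $K$, and $\nu,\kappa\le2$ at all scales.

**Example 2.** Take $N\ge4$ equally likely examples and $k=N-1$. Give each example a variable of its own, and give each pair of examples a variable that only they share. By Lemma 1 the regions are the sets of size $0$, $1$, $N-1$ or $N$. Hence $\nu(\epsilon)=1$ for $\epsilon\ge1/N$. In contrast, the star number is $N$, and the disagreement coefficient of the all-negative hypothesis is $1/\epsilon$ (see [10] for these parameters).

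## 3 A Lower Bound for Every Distribution

Disjoint regions have to be ruled out one at a time. The bounds involving $\nu$ below follow the argument of Dasgupta [6].

**Theorem 1.** *Let $\mathcal D$ and $k$ be arbitrary.*

*(a) $\mathcal C_k(\mathcal D)$ is not $(\rho,\epsilon,\tau)$-splittable for any $\rho>1/\nu(\epsilon)$ and $\tau>0$.*

*(b) Let $\epsilon<1/2$. Suppose a learner uses at most $q$ labels and, for every target in $\mathcal C_k(\mathcal D)$, has error at most $\epsilon$ with probability at least $3/4$. Then $q\ge\max\{\nu(2\epsilon)/2,\ \kappa(2\epsilon)\}$, even if the learner knows $\mathcal D$ and may query any point of $X$.*

*Proof.* For (a), join the all-negative hypothesis to the hypotheses of $\nu(\epsilon)$ disjoint regions of mass above $\epsilon$. For every $x$, all but at most one of these edges survive $(x,0)$.

For (b), take $\nu=\nu(2\epsilon)$ disjoint regions of mass above $2\epsilon$, and run the learner on the all-negative target. One region $A$ is queried with probability at most $q/\nu$. With probability at least $3/4-q/\nu$, the run avoids $A$ and succeeds. The same run occurs when the target's region is $A$, and then it fails. So $3/4-q/\nu\le1/4$.

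If $q<\kappa(2\epsilon)$, there is an admissible $K$ for which any $q$ cells miss mass above $2\epsilon$. Label the $K$-cells by independent fair coins. Given the learner's randomness and answers, flipping all unqueried cells preserves the distribution of the target. The errors before and after the flip sum to more than $2\epsilon$. The learner therefore fails with probability at least $1/2$. □

When examples are small, the index can be exponentially smaller than (a) suggests.

**Proposition 1.** *Let $d\ge1$, $k\ge3d+1$, $\epsilon=2^{-d-1}$ and $0<\sigma<1/2$. There is a distribution with $\nu(\sigma)\le2$ for which $\mathcal C_k(\mathcal D)$ is not $(\rho,\epsilon,\tau)$-splittable for any $\rho>2^{-d}$ and $\tau>\sigma$.*

*Proof.* Take a complete binary tree of depth $d$ and hang one new leaf below each of its $2^d$ bottom nodes. The variables are $z$, one variable $a_u$ for each node $u$, and two more variables $b_u,e_u$ for each non-root node. Spread mass $1-\sigma$ evenly over the *leaf examples* $\{a_\ell\}$, one for each leaf $\ell$. Spread mass $\sigma$ evenly over $\{z\}$ and the examples

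$$\{a_u,a_p\},\qquad\{a_u,b_u,e_u\},\qquad\{b_u,z\},\qquad\{a_p,b_u\},$$

where $u$ ranges over the non-root nodes and $p$ is the parent of $u$.

Consider a region of mass above $\sigma$ that omits $\{z\}$. In its hypothesis, $z$ is negative and some leaf variable is positive. Whenever $a_u$ is positive, the second and third examples force $b_u$ to be a non-indicator. The fourth then forces $a_p$ to be an indicator, and the first makes it positive. So the root variable is positive. Every region of mass above $\sigma$ thus contains either $\{z\}$ or all examples with the root variable, and $\nu(\sigma)\le2$.

For a leaf $\ell$, consider its path to the root. Call a node *adjacent* if it is off the path but its parent is on it. There are $d$ adjacent nodes, and none is a leaf. Define $h_\ell$ as follows.

- The variables $a_u,e_u$ on the path are positive.
- The variables $b_u$ on the path, and $a_u,b_u$ at adjacent nodes, are non-indicators.
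- All other variables are negative.

This uses $3d+1$ non-indicators. The four examples of $u$ receive labels $1,1,0,1$ if $u$ is on the path, $1,0,0,1$ if $u$ is adjacent, and $0,0,0,0$ otherwise. Among the singletons, only $\{a_\ell\}$ is positive and the rest are negative. So $h_\ell\in\mathcal C_k(\mathcal D)$.

Join each $h_\ell$ to the all-negative hypothesis. These $2^d$ edges are longer than $\epsilon$, and a leaf example with label $0$ removes just one of them. The points that $\rho$-split them therefore have mass at most $\sigma$. □

## 4 Splitting Index of Two-Sided Disjunctions

We now show that disjoint regions are the only obstruction to splitting. Put $\Gamma=1$ if every example has more than $k$ variables, and $\Gamma=1+k(k+1)4^{k+1}$ otherwise.

**Theorem 2.** *For every $\mathcal D$, $k$ and $\epsilon$, the class $\mathcal C_k(\mathcal D)$ is*

$$\left(\frac1{16\,\Gamma\,\nu(\epsilon/16)},\ \epsilon,\ \frac\epsilon2\right)\text{-splittable}.$$

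*Proof.* From a list of edges that is hard to split, we will sample regions that each contain much mass not covered by the others. We then make these regions disjoint without losing that mass. The sampling is in the spirit of Hanneke and Yang's comparison of the worst-case splitting index with the star number [10]. Making the regions disjoint is what gives a matching bound for each distribution.

We need one result on graph separators. Write $N(C)$ for the vertices outside $C$ that have a neighbor in $C$.

**Proposition 2.** (Marx [11]; Chen, Liu and Lu [4]; see [12]) *Let $w,s$ be vertices of a graph. Among the connected vertex sets $C$ with $w\in C$, $s\notin C\cup N(C)$ and $|N(C)|\le j$, at most $4^j$ are maximal under inclusion.*

This is the $4^j$ bound on important $w$–$s$ separators of size at most $j$: for maximal $C$, the set $N(C)$ is such a separator and determines $C$. The following consequence and its proof are the vertex version of Marx's *anti-isolation lemma*.

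**Lemma 2.** *Let $C_1,\dots,C_m$ be connected vertex sets with a common vertex $w$ and with $|N(C_i)|\le k$. If each $C_i$ has a vertex $v_i$ that lies in no other $C_j$, then $m\le(k+1)4^{k+1}$.*

*Proof.* Add a vertex $s$ and, for each $i$, a vertex $v_i'$ adjacent to $v_i$ and $s$. Now $C_i$ has at most $k+1$ neighbors. Extend it to a maximal set $C_i^*$ as in Proposition 2, with $j=k+1$. Since $v_i'$ is adjacent to $s$, it lies outside $C_i^*$, and hence in $N(C_i^*)$. Each maximal set therefore serves at most $k+1$ indices. □

**Lemma 3.** *Let $A_1,\dots,A_t$ be regions, with private parts $P_i=A_i\setminus\bigcup_{j\ne i}A_j$. There are a set $I$ of at least $t/\Gamma$ indices and pairwise disjoint regions $B_i\supseteq P_i$ for $i\in I$.*

*Proof.* First suppose every example has more than $k$ variables. We use the standard uncrossing of cuts (see, for instance, [13]). For any $A,B\subseteq X$,

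$$|\partial(A\setminus B)|+|\partial(B\setminus A)|\le|\partial A|+|\partial B|. \tag{1}$$

Indeed, a variable counted on the left lies in $\partial A\cup\partial B$. One counted twice occurs in both $A\setminus B$ and $B\setminus A$, so it lies in $\partial A\cap\partial B$.

By (1) and Lemma 1, if $A$ and $B$ are regions then so is $A\setminus B$ or $B\setminus A$. While two sets $A,B$ in our list intersect, replace $A$ by $A\setminus B$ or $B$ by $B\setminus A$, so that all sets remain regions. The total size decreases and the union is unchanged. We end with disjoint regions $B_i\subseteq A_i$ having the original union, so $B_i\supseteq P_i$ for every $i$.

Now let the examples be arbitrary. Let $G$ be the *commonality graph*, which joins two variables when they occur in a common example. Let $h_i\in\mathcal C_k(\mathcal D)$ have region $A_i$. Call a component of $G[h_i^+]$ an *$i$-piece* if it meets an example of $P_i$. Let $B_i$ be the set of examples that meet some $i$-piece.

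The indicators in an example of $A_i$ are all positive for $h_i$ and lie in a single component of $G[h_i^+]$. So $B_i$ contains $P_i$ and is a union of $K(h_i)$-cells, hence a region.

An $i$-piece $C$ has two properties.

- $N(C)\subseteq K(h_i)$, because no edge of $G$ joins $h_i^+$ to $h_i^-$.
- $C$ contains a variable that lies in no $j$-piece for $j\ne i$, because an example of $P_i$ misses $h_j^+$.

By Lemma 2, any one variable lies in a $j$-piece for at most $(k+1)4^{k+1}$ indices $j$.

Suppose $B_i$ meets $B_j$, with $i\ne j$. Then an $i$-piece $C$ and a $j$-piece $C'$ meet a common example, so $C\cup C'$ is connected. By the second property $C'\not\subseteq C$. Hence $C'$ meets $N(C)\subseteq K(h_i)$. Since $|K(h_i)|\le k$, the set $B_i$ meets at most $k(k+1)4^{k+1}=\Gamma-1$ of the other sets. Choosing indices greedily gives $I$. □

**Lemma 4.** *Let $L\subseteq X$ and $\eta>0$, and let $A$ be a random region that always satisfies $\mathcal D(A\cap L)>\eta$. Then some $x\in L$ has*

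$$\Pr(x\in A)>\frac1{8\,\Gamma\,\nu(\eta/2)}.$$

*Proof.* Suppose not. Write $\nu=\nu(\eta/2)$ and draw $t=2\Gamma\nu$ independent copies $A_1,\dots,A_t$. Given $A_i$, the expected fraction of the mass of $A_i\cap L$ covered by the other copies is at most $(t-1)/(8\Gamma\nu)<1/4$. By Markov's inequality, the private part of $A_i$ has mass above $\eta/2$ with probability greater than $1/2$.

So in some outcome, more than $\Gamma\nu$ copies have private mass above $\eta/2$. Discarding the other copies only enlarges these private parts. Lemma 3 then gives more than $\nu$ disjoint regions of mass above $\eta/2$, a contradiction. □

We can now prove the theorem. Let $\rho=1/(16\Gamma\nu(\epsilon/16))$, and let $Q$ be a list of edges longer than $\epsilon$. Suppose the set $Z$ of points that $\rho$-split $Q$ has mass below $\epsilon/2$. Partition $X\setminus Z$ into $L_0$ and $L_1$ so that, for $x\in L_y$, more than $(1-\rho)|Q|$ edges survive $(x,y)$.

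The endpoints of each edge disagree on mass above $\epsilon/2$ outside $Z$. At a point of disagreement in $L_y$, one endpoint takes the value $1-y$. So each edge has an endpoint $h$ and a label $y$ for which the region $A=h^{-1}(1-y)$ satisfies $\mathcal D(A\cap L_y)>\epsilon/8$.

One value of $y$ serves at least half of the edges. Pick one of those edges uniformly, and let $A$ be its region. If $x\in L_y$ lies in $A$, the edge does not survive $(x,y)$. Hence every $x\in L_y$ has

$$\Pr(x\in A)<2\rho=\frac1{8\,\Gamma\,\nu(\epsilon/16)}.$$

This contradicts Lemma 4 with $\eta=\epsilon/8$. □

### 4.1 Label Complexity

For two-sided disjunctions with $k$ non-indicators, the active learner of [2] uses

$$O\!\left(\log|\mathcal C_{\mathcal D,\chi}|+k\log n+\frac k\epsilon\log\frac k\delta\right)$$

labels, where $\mathcal C_{\mathcal D,\chi}$ is the set of compatible hypotheses. It tests its current hypothesis on random examples and turns each mistake into a non-indicator by binary search. We keep that plan, but use Lemma 4 to choose the distribution of the tests.

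**Theorem 3.** *Let $\mathcal D$ be the empirical distribution of a pool, and let the target $c^*$ lie in $\mathcal C_k(\mathcal D)$. Given $k,\epsilon,\delta$, a learner can find a hypothesis of error at most $\epsilon$, with probability at least $1-\delta$, using in expectation at most*

$$2\kappa(\epsilon/4)+k\lceil\log_2n\rceil+k\left\lceil R\ln\frac{k+1}\delta\right\rceil$$

*labels, where $R=\min\{16\Gamma\nu(\epsilon/8),\,2/\epsilon\}$. The first term may be replaced by $\log_2|\mathcal C_k(\mathcal D)|$. The learner runs in polynomial time for each fixed $k$.*

*Proof.* The learner maintains a set $K\subseteq K^*=K(c^*)$, initially empty. Thus $K$ is admissible, and the $K^*$-cells refine the $K$-cells. Let $Y$ be the union of the $K$-cells that contain a queried example. The learner repeatedly performs the first applicable step.

1. *Some cell contains queried examples with opposite labels.* Join them by a shortest sequence of examples in which consecutive ones share a variable outside $K$. By binary search, find consecutive examples with opposite labels. Add to $K$ a variable outside $K$ that they share.
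2. *$\mathcal D(X\setminus Y)>\epsilon/2$.* Query a point drawn from $\mathcal D$ conditioned on $X\setminus Y$.
3. *Otherwise.* Let $f$ give each cell in $Y$ its observed label, and the other cells label $0$. Call $h\in\mathcal C_k(\mathcal D)$ *far* if it differs from $f$ on mass above $\epsilon/2$ within $Y$. If $|K|=k$ or no hypothesis is far, output $f$. If not, find a distribution $\mu$ on $Y$ that maximizes $p=\min_{h\text{ far}}\mu(h\ne f)$. Query $\lceil p^{-1}\ln((k+1)/\delta)\rceil$ points drawn from $\mu$, and output $f$ if all their labels agree with it.

The sequence in step 1 has at most $n$ links, since a shortest sequence uses no variable twice as a link. The variable found occurs with both labels, so it belongs to $K^*$. Step 1 thus runs at most $k$ times, at a cost of at most $\lceil\log_2n\rceil$ labels each.

Each query in step 2 falls in a $K^*$-cell not queried before. By Lemma 1 there are at most $\log_2|\mathcal C_k(\mathcal D)|$ such cells. Fix at most $\kappa(\epsilon/4)$ of them that cover mass $1-\epsilon/4$. Each query falls in one of these with conditional probability at least $1/2$. So step 2 makes at most $2\kappa(\epsilon/4)$ queries in expectation.

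A failed test in step 3 triggers step 1, so there are at most $k$ tests. We claim that $p\ge1/R$. Conditioning $\mathcal D$ on $Y$ shows that $p\ge\epsilon/2$. Next let $L_y=\{x\in Y:f(x)=y\}$. By Lemma 4 and the minimax theorem, there is a distribution $\mu_y$ on $Y$ such that

$$\mu_y(A\cap L_y)\ge\frac1{8\Gamma\nu(\epsilon/8)}\quad\text{for every region }A\text{ with }\mathcal D(A\cap L_y)>\epsilon/4.$$

If $h$ is far, then $A=h^{-1}(1-y)$ is such a region for some $y$. So $(\mu_0+\mu_1)/2$ shows that $p\ge1/(16\Gamma\nu(\epsilon/8))$, proving the claim.

If $c^*$ is far, a test passes with probability at most $\delta/(k+1)$. If $|K|=k$, then $K=K^*$ and $f$ is correct on $Y$. So with probability at least $1-\delta$, the output errs on mass at most $\epsilon/2$ inside $Y$ and at most $\epsilon/2$ outside it.

Finally, $\mu$ solves a linear program, and separating its constraints means minimizing $\mu(h\ne f)$ over far $h$. Enumerate the at most $(n+1)^k$ admissible sets. For each, choosing the labels of its cells is a knapsack problem whose sizes are counts of pool points, so dynamic programming solves it in polynomial time. The ellipsoid method [8] then finds $\mu$. □

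Together with Theorem 1(b), this gives the following.

**Corollary 1.** *For fixed $k$ and success probability $3/4$, the number of labels needed to reach error $\epsilon<1/2$ on any given pool is $\Omega(\kappa(2\epsilon)+\nu(2\epsilon))$ and $O(\kappa(\epsilon/4)+\nu(\epsilon/8)+\log n)$.*

To generalize beyond the pool, draw it independently with size at least $\frac4\epsilon(n\ln3+\ln\frac1\delta)$. By Chernoff's bound and a union bound over the $3^n$ hypotheses, with probability at least $1-\delta$ every hypothesis of pool error at most $\epsilon$ has true error at most $2\epsilon$.

### 4.2 Incompatible Hypotheses

Unlabeled data eliminate incompatible hypotheses at no cost in labels, which is why Theorem 2 omits them. Chen's theorem keeps them: it concerns the class $\mathcal H$ of all $2^n$ hypotheses without non-indicators. We now characterize the splittability of $\mathcal H$ under every distribution. Identify $h\in\mathcal H$ with $h^+$, and write $H(U)$ for the set of examples that meet $U\subseteq[n]$.

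Call $\mathcal D$ *$(\rho,\epsilon,\tau)$-scattered* if there are a set $Z\subseteq X$ of mass below $\tau$ and sets $U_1,\dots,U_N\subseteq[n]$, with $N\ge1$, such that:

- $\mathcal D(Z\cup H(U_i))>\epsilon$ for every $i$;
- every example outside $Z$ meets fewer than $\rho N$ of the $U_i$.

**Theorem 4.** *Let $0<\rho\le1/2$ and $0<\tau<\epsilon$. If $\mathcal D$ is not $(\rho,\epsilon,\tau)$-scattered, then $\mathcal H$ is $(\rho,\epsilon,\tau)$-splittable. If it is scattered, then $\mathcal H$ is not $(\rho,\epsilon-\tau,\tau)$-splittable.*

*Proof.* Suppose a list $Q$ witnesses that $\mathcal H$ is not $(\rho,\epsilon,\tau)$-splittable. Define $Z,L_0,L_1$ as in the proof of Theorem 2, so that $\mathcal D(Z)<\tau$. Let $V_y$ be the set of variables occurring in $L_y$.

For $x_0\in L_0$ and $x_1\in L_1$, some edge $(g,h)$ survives both $(x_0,0)$ and $(x_1,1)$, because $\rho\le1/2$. Then $x_1\subseteq g$ while $x_0$ misses $g$. Hence $V_0\cap V_1=\emptyset$.

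To each edge $(g,h)$ assign the set

$$U=\big(V_0\cap(g\cup h)\big)\ \cup\ \big(V_1\setminus(g\cap h)\big).$$

An example $x\in L_y$ meets $U$ exactly when the edge does not survive $(x,y)$. So $x$ meets fewer than $\rho|Q|$ of these sets. Also, $Z\cup H(U)$ contains every point at which the edge survives neither label. Thus $\mathcal D$ is scattered.

Conversely, given $Z$ and the $U_i$, take the edges $(\emptyset,U_i)$. Their lengths are $\mathcal D(H(U_i))>\epsilon-\tau$. For $x\notin Z$, more than $(1-\rho)N$ of them survive $(x,0)$. □

**Corollary 2.** *(a) Let $\mathcal D$ be uniform on the nonempty subsets of $c^*$ and of $[n]\setminus c^*$. Then $\mathcal H$ is $(1/4,\ \epsilon,\ \min\{1/4,2\epsilon/3\})$-splittable.*

*(b) Let $\mathcal D$ be any mixture of $r$ distributions, in each of which every variable occurs with probability $0$ or at least $p>0$. Then $\mathcal H$ is $\left(\frac p{2r},\epsilon,\frac{p\epsilon}{4r}\right)$-splittable.*

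Part (a) improves Chen's $\tau=\epsilon/2$ throughout his range $\epsilon<1/2$. Part (b) needs no independence among the variables.

*Proof.* In each case suppose $\mathcal D$ is scattered with the stated parameters, and let $t=\mathcal D(Z)$.

(a) Call $c^*$ and its complement the two *sides*. Suppose at least half of the $U_i$ meet a side $W$. For each $x\subseteq W$, either $x$ or $W\setminus x$ meets at least $N/4$ of them, and so is an example in $Z$. Thus $Z$ contains at least half the mass of that side.

Since $t<1/4$, this cannot happen for the heavier side. Every $U_i$ is nonempty, because $t<\epsilon$. So more than half of the $U_i$ are nonempty subsets of the other side, and the examples of that side outside $Z$ have mass at most $t$. Summing $\mathcal D(H(U_i)\setminus Z)$ over these $U_i$ gives $\frac N2(\epsilon-t)<\frac N4t$. Hence $t>2\epsilon/3$, a contradiction.

(b) Write $\mathcal D=\sum_jw_j\mathcal D_j$, and let $\mu$ be the sum of those $\mathcal D_j$ with $w_j>\epsilon/(2r)$. Then $\mu(X)\le r$ and $\mu(Z)\le2rt/\epsilon<p/2$. Since $\mathcal D(H(U_i))>\epsilon/2$, one of these $\mathcal D_j$ gives $H(U_i)$ positive mass, so $\mu(H(U_i))\ge p$. Averaging over $i$ gives $p\le\frac p{2r}\mu(X)+\mu(Z)<p$, a contradiction. □

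## 5 Splitting Index and Submodular Compatibility Notions

Chen shows that two conditions on a compatibility notion, *faithfulness* and *locality*, together imply a high splitting index, and he asks what other assumptions would suffice. Faithfulness requires every hypothesis far from the target to have large unlabeled error. It therefore fails whenever the negation of the target is also compatible. The proof of Theorem 2 suggests a different condition, under which we get a bound in each direction.

Let $\mathcal D$ be a distribution on a finite set $X$, now allowing points of mass zero, and identify hypotheses with subsets of $X$. Call an unlabeled error $\phi:2^X\to\mathbb R$ *symmetric submodular* if, for all $A$ and $B$,

$$\phi(A)=\phi(X\setminus A),\qquad\phi(A\cap B)+\phi(A\cup B)\le\phi(A)+\phi(B).$$

Guillory and Bilmes [9] used such functions for non-adaptive label selection.

**Theorem 5.** *Let $\phi$ be symmetric submodular, and suppose $\mathcal F=\{A:\phi(A)\le\gamma\}$ is nonempty. Define $\nu$ with the members of $\mathcal F$ as regions. Then $\mathcal F$ is $(1/(16\nu(\epsilon/16)),\epsilon,\epsilon/2)$-splittable. It is not $(\rho,\epsilon,\tau)$-splittable for any $\rho>1/\nu(\epsilon)$ and $\tau>0$.*

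*Proof.* Submodularity applied to $A$ and $X\setminus B$, together with symmetry, gives

$$\phi(A\setminus B)+\phi(B\setminus A)\le\phi(A)+\phi(B).$$

So for $A,B\in\mathcal F$, one of the two differences lies in $\mathcal F$. Taking $A=B$ shows that $\emptyset\in\mathcal F$, and $\mathcal F$ is closed under complements. These are the only properties of regions used in Theorem 1(a), in the first case of Lemma 3, and in deducing Theorem 2 from that lemma with $\Gamma=1$. □

This covers the cuts of bounded weight in any weighted graph or hypergraph, and in particular the graph-based compatibility notion of [1]. A family of such classes is $(\Omega(1),\epsilon,\Omega(\epsilon))$-splittable at all scales if and only if its packing numbers are bounded.

## 6 Discussion

Under any distribution, the splitting index of the compatible two-sided disjunctions is governed by the number of heavy regions that can be packed disjointly. The loss is a constant when examples have more than $k$ variables, and $2^{\Theta(k)}$ in the worst case. Some rescaling of $\epsilon$ is unavoidable. In Example 2 we have $\nu(1/N)=1$, yet the edges between singletons have length $2/N$ and cannot be split by more than a $2/N$ fraction.

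We know of no earlier characterization of this kind. Hanneke and Yang [10] determine the splitting index of a general class in the worst case over distributions. Feige and Mahdian [7], building on Kleinberg's detection sets, show that $O(k/\epsilon)$ test points suffice to detect small separators that cut off an $\epsilon$ fraction of a graph. That bound, like the one in [2], pays $1/\epsilon$ on every instance.

Two gaps remain. Our learner needs a bound on $k$ and takes time $n^{O(k)}$, whereas the learner of [2] is polynomial for all $k$. Also, Corollary 1 leaves an additive $\log n$ and a factor depending on $k$ between its bounds. It would be interesting to close these gaps, and to find a comparable description of the splitting index for co-training, which Chen also proposes.
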